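# Optimal Gains from Self-Training over Contrastive Features Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg et al. (2023) found that self-training improves on contrastive pretraining under distribution shift, but barely does so without shift. They explained this in a linear Gaussian model. We determine the size of the effect on arbitrary augmentation graphs. Let $\alpha$ be the probability that augmentation changes the label, $\gamma$ the conductance within subpopulations, and $\Lambda$ the first Laplacian eigenvalue that the features omit. On frozen contrastive features, the minimax target error is (i) $\Theta(\alpha/\gamma^2)$ for heads trained on the source alone; (ii) $\Theta(\alpha/(\gamma\sqrt\Lambda))$ for heads that reuse unlabeled target data; and (iii) $\Theta(\alpha/\Lambda)$ for both when there is no shift. The second rate is the geometric mean of the other two, and a self-training objective attains it. The constants are absolute, and the lower bounds hold for all algorithms and for nonlinear heads. We also give a polynomial-time pseudolabeling algorithm that attains the second rate up to a logarithmic factor, without any initial accuracy on the target.

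## 1 Introduction

Contrastive learning (CL) and self-training (ST) draw on the same unlabeled data, so it is not obvious that running one after the other should help. Garg et al. [1] tested this on eight benchmarks. Self-training over contrastive features (STOC) gained more than 5% in average accuracy for unsupervised domain adaptation (UDA), and less than 0.8% for semi-supervised learning (SSL). Their probing experiments suggest that CL sets the ceiling on target accuracy, while ST moves the head toward that ceiling.

Their proofs concern a linear encoder and Gaussian spurious features. The general theories treat CL [2, 3, 4] and ST [5, 6] separately. This leaves the main questions open. Does the second pass over unlabeled data provide information that no better source probe could recover? How large can the gain be? Why does it need distribution shift?

We answer these questions with matching upper and lower bounds on general augmentation graphs. Under shift, reusing unlabeled data divides the minimax error by a factor of order $\sqrt\Lambda/\gamma$, which can be arbitrarily large. Without shift, it gains at most a constant factor. The upper bound comes from an inequality in which the contrastive and self-training losses *multiply*. The lower bounds come from two constructions that hide the target labels from the learner exactly.

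Sec. 2 gives the setup and Sec. 3 the main result. Sec. 4 explains the analysis and the algorithm. Sec. 5 relates the rates to the experiments of [1], and Sec. 6 discusses earlier work. All proofs are in the appendix.

## 2 Setup and Preliminaries

**Task.** Let $\mathcal X$ be a finite set of any size, with labels $y:\mathcal X\to\{\pm1\}$. The source and target distributions are $P_S$ and $P_T$, and their supports may be disjoint. The unlabeled pool $\pi=(P_S+P_T)/2$ has full support. Norms and inner products of functions are in $L^2(\pi)$ unless marked otherwise. The target error of a score $f$ is $\mathrm{err}_T(f)=P_T(yf\le0)$.

A positive pair $(x,x')$ consists of two conditionally i.i.d. views of one underlying example, each with law $\pi$. The Markov operator $Wf(x)=\mathbb E[f(x')\mid x]$ is self-adjoint and positive semidefinite. Write $0=\lambda_1\le\dots\le\lambda_{|\mathcal X|}\le1$ for the eigenvalues of $I-W$, and put $\lambda_{|\mathcal X|+1}=1$.

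**Contrastive features.** As in [1], pretraining minimizes $\mathbb E\|\phi(x)-\phi(x')\|^2$ subject to $\mathbb E_\pi\phi\phi^\top=I_k$, with population access. We allow all maps $\phi:\mathcal X\to\mathbb R^k$. After a rotation, a minimizer consists of orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$. Any such choice may be returned. Let $\Pi$ be the projection onto their span. A *linear head* is a function $f=h^\top\phi$.

**Assumption 1.** For parameters $\alpha\in(0,1]$, $\gamma>0$ and $\gamma^2\le\Lambda\le1$:

1. *Label consistency.* $\Pr(y(x)\ne y(x'))\le\alpha$.
2. *Expansion.* $\mathcal X$ has an unknown partition into clusters. On each cluster $C$ the label is constant, $P_S(C)=P_T(C)$, and
$$\Pr(x\in A,\ x'\in C\setminus A)\ge\gamma\,\frac{\pi(A)\pi(C\setminus A)}{\pi(C)}\qquad\text{for all }A\subseteq C.$$
3. *Feature richness.* $\lambda_{k+1}\ge\Lambda$.

The first two conditions are an edge-expansion version of the subpopulation shift model of [6]. The restriction $\Lambda\ge\gamma^2$ is mild: Cheeger's inequality gives $\lambda_{k+1}\ge\gamma^2/8$ once $k$ reaches the number of clusters.

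**Methods.** A learner knows $\alpha,\gamma,\Lambda$ and $\lambda_1,\dots,\lambda_k$. It outputs a classifier that depends on $x$ through $\phi(x)$. The classifier may be nonlinear and randomized. We compare two kinds of access.

1. A *source-only learner* sees the law of $(\phi(x),y(x))$ under $P_S$. This covers all source probes, including the preconditioned probes of [3].
2. An *adaptive learner* also sees the law of $\phi(x)$ under $P_T$. Each source or target example may further come with the features $\phi(x')$ of a positive partner. This covers pseudolabeling and consistency training on a frozen backbone. Our upper bounds do not use the partners.

The minimax error of a class of learners is its best worst-case expected target error. The worst case ranges over all instances and features that satisfy Assumption 1. The SSL setting is the special case $P_S=P_T$.

## 3 Self-Training Attains a Geometric Mean, and No Method Does Better

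**Theorem 1 (Minimax rates).** *Let $0<\alpha\le1$ and $0<\gamma^2\le\Lambda\le10^{-6}$. Up to absolute constants, the minimax errors are as follows.*

| | Source-only | Adaptive |
|---|---|---|
| UDA | $\min\{1,\ \alpha/\gamma^2\}$ | $\min\{1,\ \alpha/(\gamma\sqrt\Lambda)\}$ |
| SSL | $\min\{1,\ \alpha/\Lambda\}$ | $\min\{1,\ \alpha/\Lambda\}$ |

*Linear heads attain all four upper bounds, and the upper bounds hold for every $\Lambda\le1$.*

The rates do not depend on $k$, on $|\mathcal X|$, or on the number of clusters. They satisfy
$$\frac{\alpha}{\gamma\sqrt\Lambda}=\sqrt{\frac{\alpha}{\gamma^2}\cdot\frac{\alpha}{\Lambda}}.$$
The source-only UDA rate does not involve $\Lambda$. In the worst case, richer features help under shift only if the unlabeled data are used again.

**Example 1.** Fix $\Lambda$, take $\alpha=\gamma^2$, and let $\gamma\to0$. Every source-only learner has constant worst-case error. The adaptive rate is $\Theta(\gamma)$. Without shift, a probe already attains the optimal rate $\Theta(\gamma^2)$.

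## 4 Theoretical Analysis and Intuitions

### 4.1 An Intuitive Story

View the augmentation graph as an electrical network. A label boundary is a weak link of conductance $\alpha$. Within one class, source and target may be joined by a corridor of width $\gamma$ and length $1/\gamma$, which conducts only $\gamma^2$. Once $\alpha\approx\gamma^2$, the corridor and the boundary can look the same from the source.

Unlabeled target data can separate them. A smooth head that changes sign along a corridor is uncertain on many points, and self-training penalizes this. However, the features resolve only distances above about $1/\sqrt\Lambda$ steps. A corridor of that length conducts $\gamma\sqrt\Lambda$, which gives the new threshold.

### 4.2 The Contrastive and Self-Training Losses Multiply

For $f:\mathcal X\to\mathbb R$, define
$$\mathcal L_{\rm cl}(f)=\tfrac12\mathbb E(f(x)-f(x'))^2,\qquad \mathcal L_{\rm st}(f)=\mathbb E_\pi(|f|-1)^2,\qquad \mathcal L_{\rm src}(f)=\mathbb E_{P_S}(f-y)^2.$$
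For a linear head, $\mathcal L_{\rm cl}=\sum_i\lambda_ih_i^2$. The loss $\mathcal L_{\rm st}$ is the squared loss of $f$ against its own hard pseudolabels.

**Proposition 2 (Product bound).** *Under the expansion condition, every $f:\mathcal X\to\mathbb R$ satisfies*
$$\mathrm{err}_T(f)\le\mathcal L_{\rm src}(f)+\frac{16}{\gamma}\Big(\mathcal L_{\rm cl}(f)+2\sqrt{\mathcal L_{\rm cl}(f)\,\mathcal L_{\rm st}(f)}\Big).$$

The right side uses no target labels. It suggests the single objective
$$\mathcal L(f)=\mathcal L_{\rm cl}(f)+\Lambda\,\mathcal L_{\rm st}(f)+\gamma\sqrt\Lambda\,\mathcal L_{\rm src}(f).\tag{1}$$

**Theorem 3 (Upper bounds).** *Under Assumption 1:*

1. *Every linear head minimizing (1) has target error at most $192\alpha/(\gamma\sqrt\Lambda)$.*
2. *Every linear head minimizing $\mathcal L_{\rm src}+\mathcal L_{\rm cl}/\gamma^2$ has target error at most $768\alpha/\gamma^2$.*
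3. *If $P_S=P_T$, the least-squares probe has error at most $2\alpha/\Lambda$.*

### 4.3 An Iterative Algorithm Needs No Warm Start

Objective (1) is not convex. Plain pseudolabeling can also stall: when $k=|\mathcal X|$, a least-squares student simply copies its teacher. We avoid both problems by thresholding at the teacher's score on a random *anchor* point. Let $\operatorname{clip}$ denote clipping to $[-1,1]$, and let $\operatorname{sgn}0=0$.

**Anchored self-training.** Start from $h_1=0$. In round $t=1,\dots,n$, the teacher is $u=h_t^\top\phi$.

1. Independently draw an anchor $x\sim\pi$, a batch $x_1,\dots,x_n\sim\pi$, and a labeled point $z\sim P_S$.
2. Assign pseudolabels $\hat y_j=\operatorname{sgn}(u(x_j)-u(x))$.
3. Form the student $b=\operatorname{diag}\big((1-\lambda_i)^m\big)\frac1n\sum_j\hat y_j\phi(x_j)$. Its prediction at the anchor is $\hat r=\operatorname{clip}(b^\top\phi(x))$.
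4. Set $G_t=4\kappa\hat r\,\phi(x)+\operatorname{sgn}(y(z)-u(z))\,\phi(z)$. Let $h_{t+1}$ be the projection of $h_t+\eta G_t$ onto the unit ball.

Return the average of $h_1,\dots,h_n$.

**Theorem 4 (Informal; the adaptive rate is efficiently attainable).** *For suitable $m,\kappa,\eta,n$, anchored self-training has expected target error $\tilde O(\alpha/(\gamma\sqrt\Lambda))+O(\varepsilon)$. It uses $\mathrm{poly}(k,1/\gamma,1/\varepsilon)$ samples and time.*

The update approximates a subgradient step for a convex upper bound on the target error. The analysis does not require bounded features.

### 4.4 Neither Rate Can Be Improved

**Theorem 5 (Informal; source probes fail at $\alpha\asymp\gamma^2$).** *There is an instance with $\alpha=O(\gamma^2)$ on which every source-only learner has constant error for some choice of eigenbasis. This holds even if the learner receives all the eigenfunctions.*

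We build two connectors that transmit identically at every frequency. One is a well-connected comb, and the other is a path with a weak link. The source cannot tell which connector leads to which target point.

**Theorem 6 (Informal; frozen features fail at $\alpha\asymp\gamma\sqrt\Lambda$).** *Every adaptive learner has constant error on some instance with $\alpha=O(\gamma\sqrt\Lambda)$. Without shift, the same holds with $\alpha=O(\Lambda)$.*

The construction is a balanced Wheatstone bridge. An edge between two points with equal features is invisible to the learner, yet it can determine which cut is the label boundary.

The features do not change when $W$ is replaced by a stronger augmentation $W^N$. This yields one instance on which both methods fail separately.

**Corollary 7 (Informal; each method alone fails).** *There are instances with strong augmentations on which every source-only learner has error at least $1/16$ for some eigenbasis, consistency training over all classifiers has error $1/2$, and the minimizer of (1) has arbitrarily small error.*

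## 5 Connecting the Rates with Observed Gains

**Does self-training reach the ceiling set by the features?** Not in the worst case. The linear head $\Pi y$ has target error at most $4\alpha/\Lambda$. On a logarithmic scale, self-training closes half of the distance from the source-only rate to this ceiling. Without shift there is no such distance to close. This agrees qualitatively with the UDA and SSL results of [1].

**Can updating the backbone help further?** Yes. Among all classifiers that fit the source labels, take one that minimizes disagreement on positive pairs. Lemma 8 bounds its error by $4\alpha/\gamma$, a guarantee of the kind proved in [6]. Theorem 1 therefore shows that freezing the features costs a factor $\Omega(1/\sqrt\Lambda)$ in the worst case, whenever $\alpha\le\gamma\sqrt\Lambda$.

**What about many classes or label shift?** The one-versus-rest flip probabilities sum to at most $2\alpha$. So Theorem 3 holds for any number of classes with its constants doubled. If we assume only $P_T(C)\le rP_S(C)$, the UDA upper bounds grow by a factor $r$ (see the remark after Lemma 8).

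## 6 Connections to Prior Work

**Prior work analyzing contrastive learning.** The spectral description of the features, and in-distribution upper bounds of the type $\alpha/\Lambda$, go back to HaoChen et al. [2]. Linear transferability is proved in [3, 4] under relative connectivity conditions, which are incomparable with Assumption 1. Our student uses the preconditioned averaging of [3]. Guattery and Miller [7] gave graphs on which particular spectral algorithms fail. Our lower bounds instead apply to every learner with the stated access.

**Prior work analyzing self-training.** Wei et al. [5] and Cai et al. [6] use expansion to analyze global minimizers over a class that contains a good classifier. They do not analyze the optimization. Iterative guarantees are known for linear models under distributional assumptions [1, 8, 9, 10]. Oberman [11] gives transductive in-distribution rates for regularization on the augmentation graph. To our knowledge, no earlier result determines what unlabeled target data add after pretraining.

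**Sources of the techniques.** Objective (1) is a graph Ginzburg–Landau functional. Bertozzi and Flenner [12] proposed minimizing such functionals in a truncated eigenbasis. The product in Proposition 2 comes from the Modica–Mortola argument [13], and Lemma 9 is a two-level variant of Proposition 3.2 of Kwok et al. [14]. The square-root growth of conductance under graph powers, which we rederive in App. A.2, is due to Kwok and Lau [15]. Total variation is a standard relaxation for graph cuts [16]. Our contributions are the UDA rates, the two lower-bound constructions, and an efficient algorithm that needs only sampled features.

## 7 Conclusion

The benefit of self-training after contrastive pretraining is not a defect of a particular probe or a property of Gaussian data. Under shift, the unlabeled target features carry information that no source-only learner has, and self-training extracts it at the optimal rate.

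The rates are worst-case statements, and we have not optimized the constants. We assume population pretraining, as [1] does. The SSL comparison assumes enough labels to fit the head. Our algorithm differs from FixMatch, and we do not claim that FixMatch attains the same rate. Removing the logarithm in Theorem 4 remains open.

## References

[1] S. Garg, A. Setlur, Z. Lipton, S. Balakrishnan, V. Smith, A. Raghunathan. Complementary benefits of contrastive learning and self-training under distribution shift. NeurIPS, 2023.

[2] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[3] J. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.

[4] K. Shen, R. Jones, A. Kumar, S. M. Xie, J. HaoChen, T. Ma, P. Liang. Connect, not collapse: explaining contrastive learning for unsupervised domain adaptation. ICML, 2022.

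[5] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

[6] T. Cai, R. Gao, J. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML, 2021.

[7] S. Guattery, G. Miller. On the quality of spectral separators. SIAM J. Matrix Anal. Appl., 1998.

[8] Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS, 2020.

[9] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. AISTATS, 2022.

[10] M. Wu, A. Yang, Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029, 2026.

[11] A. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

[12] A. Bertozzi, A. Flenner. Diffuse interface models on graphs for classification of high dimensional data. Multiscale Model. Simul., 2012.

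[13] L. Modica. The gradient theory of phase transitions and the minimal interface criterion. Arch. Rational Mech. Anal., 1987.

[14] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. arXiv:1301.5584, 2013.

[15] T. C. Kwok, L. C. Lau. Lower bounds on expansions of graph powers. APPROX, 2014.

[16] X. Bresson, T. Laurent, D. Uminsky, J. von Brecht. Multiclass total variation clustering. NeurIPS, 2013.

[17] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Inform. Comput., 1989.

# Appendix

## A Formal Statements and Proofs

The helper Lemmas 8 and 9 are stated and proved in App. B.

### A.1 Upper Bounds: Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Let $u=\operatorname{clip}(2f)$. If $yf\le0$, then $|u-y|\ge1$. By Lemma 8,
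$$\mathrm{err}_T(f)\le\mathbb E_{P_T}|u-y|\le\mathbb E_{P_S}|u-y|+4\mathcal I(u).$$
Lemma 9 bounds the first term by $\mathcal L_{\rm src}(f)$ and the second by the remaining part of the claim. ∎

*Proof of Theorem 3.* We have $\mathcal L_{\rm cl}(f)=\langle f,(I-W)f\rangle$ and $\mathcal L_{\rm cl}(y)\le2\alpha$. Expanding $y$ in the eigenbasis gives
$$\mathcal L_{\rm cl}(\Pi y)+\Lambda\|y-\Pi y\|^2\le2\alpha.\tag{2}$$
Also $\mathcal L_{\rm st}(\Pi y)\le\|y-\Pi y\|^2$. Since $P_S\le2\pi$, we have $\mathcal L_{\rm src}(\Pi y)\le4\alpha/\Lambda$.

**Part 1.** These bounds and $\gamma\le\sqrt\Lambda$ give $\mathcal L(\Pi y)\le6\alpha$. For any $f$,
$$2\sqrt{\mathcal L_{\rm cl}\mathcal L_{\rm st}}\le(\mathcal L_{\rm cl}+\Lambda\mathcal L_{\rm st})/\sqrt\Lambda.$$
Proposition 2 and $\Lambda\le1$ then give $\mathrm{err}_T(f)\le32\mathcal L(f)/(\gamma\sqrt\Lambda)$. Apply this to a minimizer.

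**Part 2.** Cheeger's inequality [17] states that a reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$. Restrict $W$ to a cluster by replacing each exit with a holding step. The restricted chain has conductance at least $\gamma/2$. Hence
$$\sum_C\pi(C)\operatorname{Var}_{\pi(\cdot|C)}(f)\le8\mathcal L_{\rm cl}(f)/\gamma^2.$$
Using the coupling $\nu\le4\omega$ from Lemma 8,
$$\mathrm{err}_T(f)\le\mathbb E_{P_T}(f-y)^2\le2\mathcal L_{\rm src}(f)+8\,\mathbb E_\omega(f(x)-f(z))^2\le2\mathcal L_{\rm src}(f)+\frac{128}{\gamma^2}\mathcal L_{\rm cl}(f).$$
The objective in Part 2 is at most $6\alpha/\gamma^2$ at $\Pi y$, which proves the claim.

**Part 3.** The least-squares probe is $\Pi y$. By (2), its error is at most $\|y-\Pi y\|^2\le2\alpha/\Lambda$. ∎

### A.2 Analysis of Anchored Self-Training: Formal Statement of Theorem 4

**Theorem 4 (Formal).** *Let Assumption 1 hold and let $\varepsilon\in(0,1/2]$. Set*
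$$\xi=\gamma\varepsilon,\quad \ell=\log\frac{\log(3k)}{\xi^2},\quad m=\Big\lceil\frac\ell\Lambda\Big\rceil,\quad \kappa=4+\frac{24}{\gamma\sqrt m},\quad n=\Big\lceil\frac k{\xi^2}\Big\rceil,\quad \eta=\frac1{5\kappa\sqrt{kn}}.$$
*The algorithm uses $n$ labeled samples, $n(n+1)$ unlabeled samples and $O(kn^2)$ arithmetic operations. Its output $\bar u$ satisfies*
$$\mathbb E\,\mathrm{err}_T(\bar u)=O\Big(\frac{\alpha\sqrt\ell}{\gamma\sqrt\Lambda}+\frac{\alpha\ell}{\Lambda}+\varepsilon\Big).$$

*Proof.* We first find a convex upper bound on the target error. We then show that the student estimates its subgradient, and finally sum over rounds.

**Part 1: a convex upper bound.** Let $x\sim\pi$ and $x''\sim W^m(x,\cdot)$. Define $J(u)=\frac12\mathbb E|u(x)-u(x'')|$. We claim that
$$\mathcal I(u)\le\kappa J(u)\quad\text{for all }u.\tag{3}$$
Both sides are integrals over the level sets of $u$. So it suffices to treat a function $g:\mathcal X\to\{\pm1\}$, for which $\langle g,(I-W^m)g\rangle=2J(g)$.

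Put $f=W^mg$. For $\lambda\in[0,1]$, both $(1-(1-\lambda)^m)^2$ and $m\lambda(1-\lambda)^{2m}$ are at most $1-(1-\lambda)^m$. Therefore
$$\mathcal L_{\rm st}(f)\le\|f-g\|^2\le2J(g),\qquad\mathcal L_{\rm cl}(f)\le2J(g)/m.$$
For $v=\operatorname{clip}(2f)$, Lemma 9 gives $\|v-g\|_1\le2J(g)$ and $\mathcal I(v)\le24J(g)/(\gamma\sqrt m)$. Since $\mathcal I(g)\le\mathcal I(v)+2\|v-g\|_1$, inequality (3) follows.

By Lemma 8 and (3), the convex function
$$F(u)=\mathbb E_{P_S}|u-y|+4\kappa J(u)$$
satisfies $F(u)\ge\mathrm{err}_T(u)$.

Let $\Delta=(I-\Pi)W^m$, so that $\|\Delta\|_{\rm op}\le(1-\Lambda)^m\le e^{-\ell}$. We compare with the linear head $u^*=\Pi W^my$, whose coefficient vector $h^*$ lies in the unit ball. A union bound over the $m$ steps gives $J(y)\le m\alpha$. Moreover $\|W^my-y\|_1=2J(y)$. Hence $\|u^*-y\|_1\le2m\alpha+e^{-\ell}$ and $J(u^*)\le3m\alpha+e^{-\ell}$. It follows that
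$$F(u^*)\le5\kappa(3m\alpha+e^{-\ell}).\tag{4}$$

**Part 2: the student estimates a subgradient.** Fix a teacher $u$, and define
$$r(x)=\sum_{x'}W^m(x,x')\operatorname{sgn}(u(x')-u(x)).$$
By reversibility, every $v$ satisfies
$$\langle r,v\rangle=-\tfrac12\mathbb E\big[\operatorname{sgn}(u(x'')-u(x))\,(v(x'')-v(x))\big]\ge-J(v),$$
with equality for $v=u$. Thus
$$\langle r,u^*-u\rangle\ge J(u)-J(u^*).\tag{5}$$
We next show that, over the anchor and the batch,
$$\big(\mathbb E(\hat r-r(x))^2\big)^{1/2}=O(\xi).\tag{6}$$

Let $K(x,x')=\sum_{i\le k}(1-\lambda_i)^m\phi_i(x)\phi_i(x')$, so that $\mathbb E_{\pi\otimes\pi}K^2\le k$. Given $x$, the value $b^\top\phi(x)$ is an average of $n$ independent terms with mean
$$\tilde r(x)=\mathbb E_{x'\sim\pi}\big[K(x,x')\operatorname{sgn}(u(x')-u(x))\big].$$
Its variance, averaged over $x$, is at most $k/n$. Clipping cannot increase the distance to $r(x)\in[-1,1]$. It remains to bound
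$$r(x)-\tilde r(x)=\sum_{x'}\Delta(x,x')\operatorname{sgn}(u(x')-u(x)).\tag{7}$$
The pseudolabels depend on $x$, so the operator norm of $\Delta$ does not apply directly. We use a dyadic decomposition, as in the Rademacher–Menshov inequality.

Order the level sets of $u$, and merge consecutive ones greedily as long as the merged mass stays at most $1/n$. Each resulting block is a single level set or has mass at most $1/n$. Two consecutive blocks have total mass above $1/n$, so there are at most $2n$ blocks. Number them in increasing order with $d=\lceil\log_2(2n)\rceil$ binary digits.

First consider the terms of (7) in which the block numbers of $x$ and $x'$ first differ at digit $j$. Group points by their first $j$ digits. For a group $A$, let $A'$ be the possibly empty group obtained by flipping digit $j$. On $A$, these terms sum to $\pm\Delta1_{A'}$. Their total squared norm is
$$\sum_A\|1_A\,\Delta1_{A'}\|^2\le e^{-2\ell}\sum_A\pi(A')\le e^{-2\ell}.$$
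Summing over $j$, pairs in different blocks contribute norm at most $de^{-\ell}$.

Now consider pairs in the same block $B$. They contribute zero if $B$ is a single level set. Otherwise $\pi(B)\le1/n$. For $x$ in such a block, put $a(x)=\mathbb E_{x'\sim\pi}[|K(x,x')|1_B(x')]$, and put $a=0$ elsewhere. By Cauchy–Schwarz, $\|a\|^2\le k/n$. The entries of $W^m$ are nonnegative, so the contribution at $x$ has absolute value at most
$$W^m1_B(x)+a(x)\le|\Delta1_B(x)|+2a(x).$$
The blocks are disjoint, so these terms have norm at most $e^{-\ell}+2\sqrt{k/n}$.

The left side of (6) is therefore at most $(d+1)e^{-\ell}+3\sqrt{k/n}$. Here $d+1=O(\log(3k)/\xi)$ and $e^{-\ell}=\xi^2/\log(3k)$. This proves (6).

**Part 3: summing over rounds.** Write $u_t=h_t^\top\phi$. Pointwise,
$$\operatorname{sgn}(y-u_t)(u^*-u_t)\ge|y-u_t|-|y-u^*|.$$
Combining this with (5), (6) and $\|u^*-u_t\|\le2$ gives
$$\mathbb E[G_t^\top(h^*-h_t)\mid h_t]\ge F(u_t)-F(u^*)-O(\kappa\xi).$$
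Also $\mathbb E\|G_t\|^2\le(4\kappa\sqrt k+\sqrt{2k})^2\le25\kappa^2k$. Projection onto the unit ball does not increase the distance to $h^*$, so
$$\|h_{t+1}-h^*\|^2\le\|h_t-h^*\|^2-2\eta\,G_t^\top(h^*-h_t)+\eta^2\|G_t\|^2.$$
Take expectations, sum over $t$, and use the convexity of $F$ and (4):
$$\mathbb EF(\bar u)\le F(u^*)+O(\kappa\xi)+5\kappa\sqrt{k/n}\le15\kappa m\alpha+O(\kappa\xi).$$
Finally, $\kappa\xi\le28\varepsilon$, $\kappa m=4m+24\sqrt m/\gamma$, and $m\le2\ell/\Lambda$. ∎

### A.3 Limits of Source Probes: Formal Statement of Theorem 5

**Networks.** A *network* is a graph with edge weights $c(x,x')$ and vertex masses $\mu(x)\ge2\deg(x)$, where $\deg(x)=\sum_{x'}c(x,x')$. It defines $\pi\propto\mu$ and $W(x,x')=c(x,x')/\mu(x)$ for $x\neq x'$. The remaining probability is on the diagonal.

Every network arises from positive pairs. Draw an edge $\{x,x'\}$ with probability $4c(x,x')/\mu(\mathcal X)$, or a singleton $\{x\}$ with probability $(\mu(x)-2\deg(x))/\mu(\mathcal X)$. Then let each view be a uniform element of the drawn set.

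In a network, the expansion condition reads $c(A,C\setminus A)\ge\gamma\mu(A)\mu(C\setminus A)/\mu(C)$. The flip probability is twice the weight of the label cut, divided by $\mu(\mathcal X)$.

**Theorem 5 (Formal).** *For every integer $L\ge2$, there is an instance with $\gamma=1/(16L)$ and $\alpha=1/(4L^2)$ that has two complete orthonormal eigenbases with the following property. Every source-only learner has expected target error at least $1/16$ for one of them.*

*Proof.* **Part 1: two arms with equal transmission.** An *arm* joins terminals $0$ and $L$ through spine vertices $1,\dots,L-1$. We use two kinds.

- *The comb.* All spine edges have weight $1$, and spine vertex $i$ has mass $4(i+1)/i$. For $2\le i<L$, attach a path $(i,1),\dots,(i,i-1)$, with $(i,i-1)$ adjacent to $i$. These $i-1$ new edges have weight $2/i$, and the new vertices have mass $8/i$.
- *The leak.* Put $a_i=2-i/L$. For $i\ge1$, the edge $\{i,i+1\}$ has weight $a_ia_{i+1}$. The edge $\{0,1\}$ has weight $a_1/L$. Spine vertex $i$ has mass $4a_i^2$.

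For $\zeta>0$, call $V$ *$\zeta$-harmonic* at $x$ if
$$\sum_{x'}c(x,x')(V(x')-V(x))=\zeta\mu(x)V(x).\tag{8}$$
By the maximum principle, values at the terminals have a unique $\zeta$-harmonic extension to the interior of an arm. The current into terminal $0$ then has the form
$$c(0,1)(V(1)-V(0))=\tau(\zeta)V(L)-\upsilon(\zeta)V(0),\qquad\upsilon(\zeta)\ge0.$$
We show that both arms have the same $\tau$. Define positive numbers $p_i$ by $p_0=p_1=1$ and $p_{i+1}+p_{i-1}=(2+4\zeta)p_i$.

On the comb, take $V(i)=ip_i$ and $V(i,j)=ip_j$. The recurrence gives (8) on the attached paths. At spine vertex $i$, the left side of (8) is
$$(i+1)p_{i+1}+(i-1)p_{i-1}-2ip_i+2(p_{i-1}-p_i)=4\zeta(i+1)p_i,$$
as required. This includes $i=1$, where the last term on the left vanishes.

On the leak, take $V(0)=0$ and $V(i)=Lp_i/a_i$ for $i\ge1$. For $2\le i<L$, the left side of (8) is
$$L\big[a_i(p_{i+1}+p_{i-1})-p_i(a_{i+1}+a_{i-1})\big]=4\zeta La_ip_i,$$
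as required. The same formula holds at $i=1$, because the edge $\{0,1\}$ contributes $-1=L(a_1p_0-p_1a_0)$.

In both cases $V(0)=0$, $V(L)=Lp_L$, and the current is $1$. Thus both arms have $\tau=1/(Lp_L)$.

**Part 2: the instance.** Take four vertices $S_+,S_-,Z_+,Z_-$. For each sign $\sigma$, join $Z_\sigma$ to $S_\sigma$ by a comb, and join $Z_{-\sigma}$ to $S_\sigma$ by a leak. The $Z$ vertex is always terminal $0$.

The cluster $C_\sigma$ has label $\sigma$. It consists of $S_\sigma$, $Z_\sigma$, and the interiors of the two arms that end at $S_\sigma$. Give $Z_\sigma$ mass $4L$. The comb and leak interiors have masses at most $12L$ and $16L$, and each has mass at least $4(L-1)$. Give $S_\sigma$ the total mass of the rest of its cluster, which lies in $[8L,32L]$. Every vertex then satisfies $\mu\ge2\deg$.

Let $P_S$ be uniform on $\{S_+,S_-\}$, and let $P_T$ be $\pi$ conditioned on the other vertices. Then $\pi=(P_S+P_T)/2$, each cluster has probability $1/2$ in both domains, and $P_T(Z_\sigma)\ge1/16$.

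Only two edges cross the label boundary, each of weight at most $2/L$. Since $\mu(\mathcal X)\ge32L$, the flip probability is at most $1/(4L^2)$.

Each cluster is a tree rooted at $S_\sigma$, and the mass below any edge is at most $16L$ times the weight of that edge. If $A\subseteq C_\sigma$ avoids the root, each vertex of $A$ lies below an edge of the cut. So $\mu(A)\le16L\,c(A,C_\sigma\setminus A)$. The expansion condition is symmetric in $A$ and its complement, so it holds with $\gamma=1/(16L)$.

**Part 3: two indistinguishable eigenbases.** Let $q$ be any function supported on $\{S_+,S_-\}$. Then $V=((1+\zeta)I-W)^{-1}q$ is $\zeta$-harmonic off the source. At $Z_\sigma$, equation (8) becomes
$$(4L\zeta+\upsilon_{\rm comb}+\upsilon_{\rm leak})\,V(Z_\sigma)=\tau\,\big(V(S_+)+V(S_-)\big).$$
Hence $V(Z_+)=V(Z_-)$ for all $\zeta>0$.

Write $V=\sum_\lambda E_\lambda q/(\lambda+\zeta)$, where the $E_\lambda$ are the eigenprojections of $I-W$. The functions $\zeta\mapsto1/(\lambda+\zeta)$ are linearly independent. So each $E_\lambda q$ takes equal values at $Z_+$ and $Z_-$.

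Let $H$ be the span of all such $E_\lambda q$. Both $H$ and $H^\perp$ are invariant under $W$. They are also invariant under the network automorphism $\iota$ that exchanges $+$ and $-$. Functions in $H$ agree at $Z_+$ and $Z_-$. Functions in $H^\perp$ vanish on the source, because $H$ contains every $q$.

Choose an orthonormal eigenbasis $\phi$ adapted to $H\oplus H^\perp$. Obtain $\phi'$ by composing its $H^\perp$ coordinates with $\iota$. Then $\phi'$ is an orthonormal eigenbasis with the same eigenvalues, and
$$\phi'(S_\sigma)=\phi(S_\sigma),\qquad\phi'(Z_\sigma)=\phi(Z_{-\sigma}).$$
The learner receives identical inputs in the two cases. But each of the two feature vectors of $Z_\pm$ has opposite labels in the two cases. The two expected errors therefore sum to at least $2P_T(Z_+)\ge1/8$. ∎

The same argument applies to the first $k$ coordinates, for every $k$.

### A.4 Limits of Frozen Features: Formal Statement of Theorem 6

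**Theorem 6 (Formal).** *Let $0<\gamma^2\le\Lambda\le10^{-6}$.*

1. *There are two instances with expansion $\gamma$, $k=4$, $\lambda_5\ge\Lambda$, and flip probability at most $3000\gamma\sqrt\Lambda$, such that every adaptive learner has expected error at least $1/2$ on one of them.*
2. *There is an instance with $P_S=P_T$, expansion $\gamma$, $k=2$, $\lambda_3\ge\Lambda$, and flip probability at most $6000\Lambda$, on which every function of the features has error at least $1/250$.*

*Proof.* **Part 1: a gadget with an invisible edge.** Set
$$w=\lfloor10^{-3}/\sqrt\Lambda\rfloor,\quad\theta=\sqrt{10\gamma/w},\quad s_i=\sin(i\theta),\quad d_i=s_{i+1}-s_i.$$
Then $w\ge10^{-3}/(2\sqrt\Lambda)$, $\gamma w\le10^{-3}$, and $\theta w\le1/10$. In particular, $d_i\in[0.98\theta,\theta]$ for $0\le i<2w$. Define
$$\lambda=\frac{2-2\cos\theta}{8},\qquad\rho=\frac{d_w}{s_{2w}-s_w},\qquad M=\frac{d_{2w-1}+d_w}{\lambda s_{2w}}.$$
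Since $8\lambda\in[0.99\theta^2,\theta^2]$, we have $M\in[0.78/\gamma,\,0.83/\gamma]$. Also $\rho\le\min\{1,1/(0.98w)\}$.

The gadget has two *strands*, indexed by $\sigma=\pm1$. Strand $\sigma$ is a path on the vertices $(\sigma,i)$ for $-w\le i\le2w$, with unit edge weights. The vertex $(\sigma,2w)$ has mass $M$, and all the others have mass $8$. Each strand thus has mass in $[0.7/\gamma,\,1/\gamma]$. For each $\sigma$, join $(\sigma,-w)$ to $(-\sigma,2w)$ by an edge of weight $\rho$.

Call this the *open* gadget. The *bridged* gadget has one more unit edge, between $(+,0)$ and $(-,0)$, and the same masses. All degrees are at most $3$, so both gadgets are networks.

We claim that $v(\sigma,i)=\sigma s_i$ has eigenvalue $\lambda$ in both. We must check that $\sum_{x'}c(x,x')(v(x)-v(x'))=\lambda\mu(x)v(x)$.

- In the interior of a strand, this is the identity $2s_i-s_{i+1}-s_{i-1}=8\lambda s_i$. The bridge contributes nothing, because $v$ vanishes at both of its ends.
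- At $(\sigma,-w)$, the sum is $\sigma(s_{w-1}-s_w+d_w)=-8\lambda\sigma s_w$.
- At $(\sigma,2w)$, the sum is $\sigma(d_{2w-1}+d_w)=\lambda M\sigma s_{2w}$.

If $f$ vanishes at the two vertices of mass $M$, Cauchy–Schwarz along each strand gives
$$\sum_x\mu(x)f(x)^2\le72w^2\sum_{\{x,x'\}}c(x,x')(f(x)-f(x'))^2.$$
By the min–max principle, the third eigenvalue of either gadget is at least $1/(72w^2)$. Since $\lambda\le1/(800w^2)$, the first two eigenfunctions of either gadget are $1$ and $v$.

A single strand and the whole bridged gadget are each connected by unit edges, and each has mass at most $2/\gamma$. Because $\mu(A)\mu(C\setminus A)/\mu(C)\le\mu(C)/4$, both have expansion at least $2\gamma$. In the open gadget, the probability of changing strands is at most
$$\frac{4\rho}{1.4/\gamma}\le\frac{3\gamma}{w}\le6000\gamma\sqrt\Lambda.\tag{9}$$

**Part 2: the UDA instances.** Take the product of two gadgets, with the product measure $\pi$ and $W=\frac12(W_1\otimes I+I\otimes W_2)$. This is again a network. Let $\sigma_1,\sigma_2$ be the strand signs of the two coordinates. Let $P_S$ and $P_T$ be $\pi$ conditioned on $\sigma_1=\sigma_2$ and on $\sigma_1\ne\sigma_2$, respectively.

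In instance $j\in\{1,2\}$, gadget $j$ is open, the other gadget is bridged, and the label is $\sigma_j$. By (9), the flip probability is at most $3000\gamma\sqrt\Lambda$.

The clusters are the two classes, and each has probability $1/2$ in both domains. Each is the product of a strand and a bridged gadget. For $A\subseteq C$, apply the expansion bound $2\gamma$ in each coordinate and then the Efron–Stein inequality:
$$\frac{\Pr(x\in A,\ x'\in C\setminus A)}{\pi(C)}\ge\gamma\big(\mathbb E\operatorname{Var}_1(1_A)+\mathbb E\operatorname{Var}_2(1_A)\big)\ge\gamma\operatorname{Var}(1_A).$$
Here all variances are under $\pi(\cdot|C)$, and $\operatorname{Var}_j$ varies only coordinate $j$. This is the expansion condition.

In both instances, the four lowest eigenvalues are $0,\lambda/2,\lambda/2,\lambda$. The features are the normalized functions $1$, $v\otimes1$, $1\otimes v$ and $v\otimes v$. All other eigenvalues are at least $1/(144w^2)\ge\Lambda$.

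The two instances thus share $P_S$, $P_T$, the features, their eigenvalues, and the source labels. Crossing a bridge does not change $\phi$, so they also share the law of $\phi(x')$ given $x$. Their labels are opposite at every target point. The two expected errors of any adaptive learner therefore sum to $1$.

**Part 3: the SSL instance.** Build the open gadget with $\sqrt\Lambda$ in place of $\gamma$. Take the strands as clusters, the label $\sigma$, and $P_S=P_T=\pi$. The expansion is at least $2\sqrt\Lambda\ge\gamma$, and (9) bounds the flip probability by $6000\Lambda$.

For $|i|\le w$, the vertices $(+,i)$ and $(-,-i)$ have equal features, mass $8$ each, and opposite labels. The total mass is at most $2/\sqrt\Lambda$. So every function of the features has error at least $4(2w+1)\sqrt\Lambda\ge1/250$. ∎

### A.5 Proof of Theorem 1

Theorem 3 gives the upper bounds. For the lower bounds, use Theorem 5 with $L=\lfloor1/(16\gamma)\rfloor$, together with Theorem 6. They give constant error with flip probability at most $\alpha_0$, where $\alpha_0$ is $256\gamma^2$, $3000\gamma\sqrt\Lambda$ and $6000\Lambda$, respectively. This settles the case $\alpha\ge\alpha_0$.

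If $\alpha<\alpha_0$, put $t=\alpha/\alpha_0$. Scale both domains by $t$, and add an isolated point with probability $1-t$ in both. It forms its own cluster, with label $+1$. Rescale the features by $t^{-1/2}$, and add the normalized indicator of the new point as a feature.

This preserves the expansion, the first omitted eigenvalue, and every equality of features and inputs used above. It multiplies the flip probability and the error lower bound by $t$. ∎

### A.6 Formal Statement of Corollary 7

**Corollary 7 (Formal).** *Take the instance of Theorem 5 with $k=|\mathcal X|$. Suppose that the available positive pairs follow $W^N$, where $N$ is known and sufficiently large in terms of $L$.*

1. *Every source-only learner has expected error at least $1/16$ for some eigenbasis.*
2. *Let $g:\mathcal X\to\{\pm1\}$ minimize any source loss plus a positive multiple of its disagreement probability on these pairs. Then $g$ has target error $1/2$.*
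3. *Objective (1) for $W$, with $\Lambda=1$, can be evaluated from the pretrained features. Its minimizers have error at most $768/L$.*

*Proof.* The operators $W$ and $W^N$ have the same eigenspaces in the same order. The eigenvalues of $W$ are the $N$-th roots of those of $W^N$. Claims 1 and 3 follow from Theorems 5 and 3.

For claim 2, the network is connected and lazy. So the disagreement probability converges to $2p(1-p)$ as $N\to\infty$, where $p=\pi(g=1)$. Fix the values of $g$ on the source. The extreme values of $p$ occur only when $g$ is constant on the target. By strict concavity, every other choice is strictly worse in the limit than one of these two. There are finitely many classifiers, so the same holds for all large $N$. The target classes are balanced, so a constant prediction has error $1/2$. ∎

This corollary relies on population pretraining, since the eigenvalues of $W^N$ can be very small.

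## B Additional Lemmas

Let $\omega$ be the law of a pair $(x,z)$ drawn as follows. Pick a cluster $C$ with probability $\pi(C)$, and then draw $x$ and $z$ independently from $\pi(\cdot|C)$. Define $\mathcal I(u)=\mathbb E_\omega|u(x)-u(z)|$.

**Lemma 8 (Transfer within clusters).** *There is a coupling $\nu$ of $P_T$ and $P_S$ with $\nu\le4\omega$. Moreover, every $u:\mathcal X\to\mathbb R$ satisfies*
$$\mathbb E_{P_T}|u-y|\le\mathbb E_{P_S}|u-y|+4\mathcal I(u),\qquad\mathcal I(u)\le\frac1\gamma\,\mathbb E|u(x)-u(x')|.$$

*Proof.* For $x,z$ in the same cluster $C$, put $\nu(x,z)=P_T(x)P_S(z)/\pi(C)$. This is a coupling because $P_S(C)=P_T(C)=\pi(C)$. It satisfies $\nu\le4\omega$ because $P_S,P_T\le2\pi$. Under $\nu$ we have $y(x)=y(z)$, so the triangle inequality gives the first bound.

For an indicator $u=1_A$, the second bound is the expansion condition summed over clusters. The general case follows from $|u(x)-u(z)|=\int|1_{u(x)>t}-1_{u(z)>t}|\,dt$. ∎

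*Remark.* Suppose only that $P_T(C)\le rP_S(C)$ for some $r\ge1$. Take $\nu(x,z)=P_T(x)P_S(z)/P_S(C)$. Its first marginal is $P_T$, its second marginal is at most $rP_S$, and $\nu\le4r\omega$. This multiplies the UDA upper bounds by $r$.

**Lemma 9 (Clipping).** *Let $f:\mathcal X\to\mathbb R$ and $u=\operatorname{clip}(2f)$. Then $|u-s|\le(f-s)^2$ pointwise for $s\in\{\pm1\}$, and*
$$\mathcal I(u)\le\frac1\gamma\Big(4\mathcal L_{\rm cl}(f)+8\sqrt{\mathcal L_{\rm cl}(f)\mathcal L_{\rm st}(f)}\Big).$$

*Proof.* For the first claim, $|u-s|\le\max\{0,1-2sf\}\le(1-sf)^2=(f-s)^2$.

For the second, let $U=\{|f|<1/2\}$, so that $\pi(U)\le4\mathcal L_{\rm st}(f)$. We split $\mathbb E|u(x)-u(x')|$ into two parts.

If neither point lies in $U$, then either $u(x)=u(x')$, or $|u(x)-u(x')|=2\le2(f(x)-f(x'))^2$. These pairs contribute at most $4\mathcal L_{\rm cl}(f)$.

The remaining pairs have probability at most $2\pi(U)$, and they satisfy $|u(x)-u(x')|\le2|f(x)-f(x')|$. By Cauchy–Schwarz, they contribute at most
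$$2\sqrt{2\mathcal L_{\rm cl}(f)\cdot2\pi(U)}\le8\sqrt{\mathcal L_{\rm cl}(f)\mathcal L_{\rm st}(f)}.$$
Lemma 8 completes the proof. ∎
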